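# Agnostic Active Learning with Abstention: Minimax Rates and the Price of a Rate Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study active learning when the goal is to compete with an arbitrary class of abstaining classifiers of finite dimension. For both *fixed-cost* and *bounded-rate* abstention, we determine the minimax number of labels up to logarithmic factors. We do so first under a bound on the best risk in the class, and then under a margin condition with a misspecified class. Our algorithms work in the stream-based model and call an optimization oracle polynomially many times. Their guarantees involve no disagreement coefficient, smoothness or detectability assumption. The matching lower bounds hold even with membership queries. The two abstention models share the same rate for Hölder regression functions, but we show that they separate in the agnostic case. On the same instances, with the same Bayes classifier, accuracy $\epsilon$ can require $\epsilon^{-3/2}$ labels under a rate constraint and only $\epsilon^{-1-o(1)}$ under a fixed cost.

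## 1 Introduction

We study binary classification when the predictor may pass an input to a human expert, and when training labels are expensive. Shekhar, Ghavamzadeh and Javidi (2019) analyzed active learning for this problem in three settings. In **Setting 1**, each abstention costs $\lambda$. In **Settings 2 and 3**, abstention is free but limited to a fraction $\delta$ of the inputs, and the input marginal is known or unknown, respectively. For Hölder regression functions they obtained the same minimax rate in all three. They closed by asking for general, computationally feasible strategies in the agnostic case. This paper answers that question, with computation measured by calls to an optimization oracle.

**Prior Work:** The optimal abstaining rule is due to Chow (1970). Passive learning was analyzed by Herbei and Wegkamp (2006) for a fixed cost and by Denis and Hebiri (2015) for a bounded rate. Recent work treats class-conditional error constraints (Kalan et al., 2026) and confidence thresholds (Jiang, 2026). Puchkin and Zhivotovskiy (2021) and Zhu and Nowak (2022) obtain exponential label savings from abstention, but their benchmark classifiers never abstain.

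For ordinary classification with dimension $d$ and best risk $\nu$, the lower bound $d\nu^2/\epsilon^2$ goes back to Kääriäinen (2006) and Beygelzimer et al. (2009). Classical upper bounds, including the oracle-efficient one of Huang et al. (2015), carry a disagreement coefficient that can erase the gain over passive learning. The closest works to ours remove this coefficient. Hanneke and Yang (2015) do so under a margin condition when the class contains the Bayes classifier. Hanneke (2025) attains the leading term $d\nu^2/\epsilon^2$ for every class. To our knowledge, the problem of combining a margin condition with misspecification is also due to Hanneke (2025). Neither work considers abstention.

**Contributions:** We prove that the two middle columns below are the minimax label complexities over classes of dimension $d$, up to logarithms. The last column gives the usual passive bounds for comparison.

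| Assumption | Fixed cost $\lambda$ | Bounded rate $\delta$ | Passive |
|---|---|---|---|
| best risk at most $\nu$ | $\dfrac{d\nu^2}{\lambda\epsilon^2}+\dfrac d\epsilon$ | $\dfrac{d\nu(\nu+\delta)}{\epsilon^2}+\dfrac d\epsilon$ | $\dfrac{d\nu}{\epsilon^2}$ |
| margin exponent $\alpha$, approximation error at most $\xi$ | $\dfrac{d\,\xi^{2\alpha/(1+\alpha)}}{\epsilon^2}+\dfrac d\epsilon$ | $\dfrac{d\,\xi^{\min\{1,\,2\alpha/(1+\alpha)\}}}{\epsilon^2}$ | $\dfrac{d\,\xi^{\alpha/(1+\alpha)}}{\epsilon^2}$ |

Section 3 gives the upper bounds. The first row is attained with only two batches of label requests. Section 4 gives the lower bounds and the separation between the abstention models. Section 5 shows that both algorithms are oracle-efficient. The two-batch guarantee and the fixed-cost entry of the second row appear to be new even for ordinary classification.

## 2 Preliminaries

Let $\mathcal X$ be a Borel subset of a Euclidean space, let $(X,Y)$ take values in $\mathcal X\times\{0,1\}$, and put $\eta(x)=P(Y=1\mid X=x)$. A randomized classifier maps $x$ to a probability vector $g(x)=(g_0(x),g_1(x),g_\Delta(x))$, where $\Delta$ denotes abstention. We identify deterministic classifiers with maps into $\{0,1,\Delta\}$. Write
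$$R(g)=\mathbb E\,g_{1-Y}(X),\qquad A(g)=\mathbb E\,g_\Delta(X),\qquad R_\lambda(g)=R(g)+\lambda A(g).$$

Fix a class $\mathcal G$ of deterministic classifiers, subject to the usual measurability conditions. Let $\operatorname{conv}\mathcal G$ be the set of its finite mixtures. Losses and their estimates extend to mixtures by averaging.

- **Fixed Cost** (Setting 1). The risk is $R_\lambda$ with $\lambda\in(0,1/2]$, and $\mathrm{OPT}=\inf_{g\in\mathcal G}R_\lambda(g)$.
- **Bounded-Rate** (Settings 2 and 3). The risk is $R$, and $\mathrm{OPT}=\inf\{R(g):g\in\mathcal G,\ A(g)\le\delta\}$. This set is assumed to be nonempty.

We let $g^*$ attain the infimum. If none does, a near-minimizer changes only the constants. Ordinary classification is the case in which $\mathcal G$ never abstains and $\lambda=1/2$ or $\delta=0$.

**Active learning models:** Our algorithms read i.i.d. inputs and decide on arrival whether to request each label. They can therefore also be run on a pool, or with membership queries and unlabelled draws. Our lower bounds allow the learner to know $P_X$ and to request independent labels repeatedly at any point.

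### 2.1 Definitions and Assumptions

**Definition 1.** An *$\epsilon$-learner* returns a classifier $\hat g$, possibly randomized and outside $\mathcal G$, with expected risk at most $\mathrm{OPT}+\epsilon$. In Settings 2 and 3 it must also satisfy $A(\hat g)\le\delta$ with probability at least $1-\epsilon$. Label requests are counted in expectation.

**Definition 2.** The *Natarajan dimension* of $\mathcal G$ is the largest number of points at which one can choose two distinct actions per point so that $\mathcal G$ realizes every combination.

We assume that this dimension is at most $d$, where $d\ge1$. Then $\mathcal G$ has at most $(9N)^d$ restrictions to any $N$ points (Natarajan, 1989; Shalev-Shwartz and Ben-David, 2014, Lemma 29.4). Throughout, $\epsilon\le1/4$ and $L=Cd\log(d/\epsilon)$ for a large universal constant $C$. The notation $\tilde O$ hides powers of $\log(d/\epsilon)$.

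Chow's rule $g_\lambda$ abstains when $\min(\eta,1-\eta)>\lambda$ and otherwise predicts the likelier label. It minimizes $R_\lambda$ pointwise. Every other action costs at least
$$\Gamma(x)=\big|\min(\eta(x),1-\eta(x))-\lambda\big|$$
more at $x$.

**Assumptions:** We use either (SR) alone, or (MA) together with (AP).

- **(SR)** *Small risk:* $\mathrm{OPT}\le\nu$, where $\epsilon\le\nu\le1$.
- **(MA)** *Margin:* $P_X(\Gamma\le t)\le C_0t^\alpha$ for all $t>0$, where $\alpha>0$. In Settings 2 and 3 this is required at some $\lambda\in(0,1/2]$ with $A(g_\lambda)=\delta$. Our algorithms do not know that $\lambda$.
- **(AP)** *Approximation:* $\mathrm{OPT}$ exceeds the risk of $g_\lambda$ by at most $\xi$, where $\epsilon\le\xi\le1$.

Under (MA), $g_\lambda$ is the Bayes classifier in every setting. A class containing it satisfies (AP) with $\xi=\epsilon$.

## 3 Active Learning Algorithms

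Both algorithms first draw an unlabelled sample $U$ of size polynomial in $d/\epsilon$. We write $P_U$ for averages over $U$, and $\hat A$ for the abstention rate on $U$. They search the set
$$\mathcal C=\operatorname{conv}\mathcal G\ \text{ in Setting 1},\qquad \mathcal C=\{\pi\in\operatorname{conv}\mathcal G:\hat A(\pi)\le\delta+\epsilon\}\ \text{ in Settings 2 and 3}.$$
If $\mathcal C$ is empty, they return the constant $0$. In Settings 2 and 3 they end with a *repair step*, which replaces each abstention by the label $0$ with probability $2\epsilon/(\delta+2\epsilon)$.

We write
$$D_x(\pi,\pi')=1-\langle\pi(x),\pi'(x)\rangle$$
for the probability that independent draws from $\pi$ and $\pi'$ differ at $x$. The proofs give excess risk $O(\epsilon)$. The theorems refer to the algorithms run with $\epsilon$ divided by a suitable constant.

### 3.1 Small risk: two batches of labels

**Outline of Algorithm 1.** A small passive sample gives a rough classifier $f$. A competitor can reduce the error of $f$ only where $f$ errs, so we need to sample heavily wherever $g^*$ avoids an error of $f$. We do this by covering the observed errors with classifiers close to $f$, using a logarithmic potential as in Agarwal et al. (2014).

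There are too few observed errors for uniform convergence to justify this cover. We therefore add unlabelled decoys, and recompute the cover with each new point included. Exchangeability, used as in conformal prediction (Vovk et al., 2005), then controls both the variance and the query rate. The remaining variance comes from points where the competitor errs and $f$ is right. We cancel it by moving the competitor slightly toward $f$.

**Steps of Algorithm 1.** In Setting 1 put $\delta=\nu/\lambda$, so that $R(g^*)\le\nu$ and $A(g^*)\le\delta$ in every setting. Let $\rho=\nu+\delta$, $r=\epsilon/\nu$ and $N=\lceil L/\epsilon\rceil$.

1. Label two samples of $N$ points each. Let $f\in\mathcal G$ minimize $\hat R(g)/\nu+\hat A(g)/\rho$, where $\hat R$ is the error on the first sample. Let $S$ be the multiset of inputs in the second sample with $f(x)=1-y$. Draw a multiset $Z$ of $M=\lceil\nu N\rceil$ unlabelled decoys.

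2. Let $\mathcal B=\{\pi\in\operatorname{conv}\mathcal G:P_UD_x(\pi,f)\le21\rho\}$. For a finite multiset $W$, let $\pi_W\in\mathcal B$ satisfy
$$\sum_{x\in W}\frac{D_x(\pi,f)}{r+D_x(\pi_W,f)}\le2|W|\qquad\text{for all }\pi\in\mathcal B.\tag{1}$$
It is computed by a fixed rule that ignores the order of $W$ (Section 5).

3. Set $q(x)=1$ if $f(x)=\Delta$. Otherwise set
$$q(x)=\min\{1,\ r+D_x(\pi_{S\cup Z\cup\{x\}},f)\},$$
where the union counts multiplicities. Put $\kappa=r/q$.

4. Draw $T=\lceil4L/(r\epsilon)\rceil$ new inputs, and request each label with probability $q$. With $Q_i$ the indicator of a request, define
$$\hat{\mathbb E}h=\frac1T\sum_{i=1}^T\frac{Q_i\,h(X_i,Y_i)}{q(X_i)}.\tag{2}$$

5. For $g\in\mathcal G$, define the following functions of $(x,y)$:
$$u_g=\mathbb 1\{f=1-y,\ g\ne f\},\quad v_g=\mathbb 1\{f=y,\ g=1-y\},\quad w_g=\mathbb 1\{f=\Delta,\ g=1-y\}.$$
Let $\hat\pi$ minimize over $\mathcal C$ the linear extension of
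$$F(g)=(1+r/3)\,\hat{\mathbb E}w_g+\hat{\mathbb E}[(1-\kappa/4)v_g]-\hat{\mathbb E}[(1-3\kappa/4)u_g].$$
In Setting 1, minimize $F+\lambda\hat A$ instead.

6. To predict at $x$, draw $g\sim\hat\pi$. If $g(x)$ and $f(x)$ are opposite labels, output $f(x)$ with probability $\kappa(x)/2$. In all other cases output $g(x)$. In Settings 2 and 3, apply the repair step.

**Theorem 1.** *Under (SR), Algorithm 1 is an $\epsilon$-learner. It requests its labels in two batches, and their expected number is*
$$O\!\left(L\Big(\frac{\nu^2}{\lambda\epsilon^2}+\frac1\epsilon\Big)\right)\text{ in Setting 1},\qquad O\!\left(L\Big(\frac{\nu(\nu+\delta)}{\epsilon^2}+\frac1\epsilon\Big)\right)\text{ in Settings 2 and 3}.$$

The proof is in Appendix B.

### 3.2 Margin condition with a misspecified class

**Outline of Algorithm 2.** The algorithm maintains a mixture that balances low estimated risk against disagreement among its members. It samples in proportion to the square root of that disagreement, in the spirit of the designs of Katz-Samuels et al. (2021). Each round either halves the estimation error or finds a mixture with substantial disagreement.

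In Setting 1, this disagreement is converted into lower risk by strengthening the plurality vote. Using aggregation to beat the class follows Audibert (2007) and Puchkin and Zhivotovskiy (2021). The latter also stop early when disagreement is large.

**Steps of Algorithm 2.** The algorithm has a budget parameter $K\ge1$. Let $\ell(p,y)=p_{1-y}+\lambda p_\Delta$ in Setting 1, and $\ell(p,y)=p_{1-y}$ otherwise. Define
$$s_\pi(x)=\sqrt{\epsilon+D_x(\pi,\pi)},\qquad V(\pi,\pi')=\mathbb E\,\frac{\epsilon+D_X(\pi,\pi')}{s_\pi(X)},\qquad z(\pi)=V(\pi,\pi)=\mathbb E s_\pi .$$
Let $\hat V$ and $\hat z$ be the corresponding averages over $U$. Start with $F_0=0$, and repeat Steps 1–3 for $j=0,1,\dots$

1. Find $\pi_j\in\mathcal C$ such that, with $\hat z_j=\hat z(\pi_j)$,
$$F_j(\pi)-F_j(\pi_j)\ \ge\ \frac{2\hat z_j}{K}\big(\hat V(\pi_j,\pi)-\hat z_j\big)-\epsilon\qquad\text{for all }\pi\in\mathcal C.\tag{3}$$

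2. If $2^{-j}<\max\{\hat z_j^2/K,\ 8\epsilon\}$, set $\hat\pi=\pi_j$ and go to Step 4.

3. Draw $T=\lceil16L/\epsilon^2\rceil$ new inputs. Request each label with probability
$$q(x)=\min\{1,\ \epsilon(1+Ks_{\pi_j}(x)/\hat z_j)\}.$$
Using (2), set $F_{j+1}(\pi)=\hat{\mathbb E}[\ell(\pi(x),y)-\ell(\pi_j(x),y)]$.

4. In Settings 2 and 3, return $\hat\pi$ after the repair step. In Setting 1, let $a(x)$ be a most probable action under $\hat\pi(x)$, and put
$$m(x)=1-\max_a\hat\pi_a(x),\qquad \bar m(x)=\min\{m(x),\epsilon/\xi\}.$$
Output $a(x)$ with probability $\bar m(x)/m(x)$, where $0/0=0$. Otherwise follow $\hat\pi$.

The following guarantee for $\hat\pi$ needs no assumption on the distribution. It holds in every setting, with $m$ defined as in Step 4.

**Proposition 1.** *Algorithm 2 requests $O((LK/\epsilon)\log(1/\epsilon))$ labels in expectation. With probability $1-O(\epsilon)$, the risk of $\hat\pi$ is at most*
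$$\mathrm{OPT}+\frac{128}{K}\big(\mathbb E\sqrt{m(X)}\big)^2+100\epsilon .$$

**Theorem 2.** *Under (MA) and (AP), for a choice of $K$ depending on $\alpha,C_0,\xi,\epsilon$, Algorithm 2 is an $\epsilon$-learner. Its expected number of labels is*
$$\tilde O\!\left(\frac{d\,\xi^{2\alpha/(1+\alpha)}}{\epsilon^2}+\frac d\epsilon\right)\text{ in Setting 1},\qquad \tilde O\!\left(\frac{d\,\xi^{\min\{1,\,2\alpha/(1+\alpha)\}}}{\epsilon^2}\right)\text{ in Settings 2 and 3}.$$
*The hidden constants depend only on $\alpha$ and $C_0$.*

Both statements are proved in Appendix C.

## 4 Lower Bounds

All the lower bounds come from one construction, given in Appendix D. In each of $d$ groups of cells, the learner must find the one cell on which the best action differs.

**Theorem 3.** *For each $d$ there is a class $\mathcal G_d$ of Natarajan dimension at most $d$ for which the following hold, even with membership queries and with $P_X$ and $\lambda$ known.*

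*(a) Let $64\epsilon\le\nu\le1/4$, $\nu\le\lambda\le1/2$ and $0\le\delta\le1/4$. Every $\epsilon$-learner under (SR) needs, in the worst case,*
$$\Omega\!\left(\frac{d\nu^2}{\lambda\epsilon^2}+\frac d\epsilon\right)\text{ labels in Setting 1},\qquad\Omega\!\left(\frac{d\nu(\nu+\delta)}{\epsilon^2}+\frac d\epsilon\right)\text{ in Setting 2}.$$

*(b) Let $\alpha>0$, $\lambda=\delta=1/4$, $C_0=2\cdot8^\alpha$ and $\epsilon\le\xi\le c(\alpha)$, where $c(\alpha)>0$ is small. Every $\epsilon$-learner under (MA) and (AP) needs, in the worst case,*
$$\Omega\!\left(\frac{d\,\xi^{2\alpha/(1+\alpha)}}{\epsilon^2}+\frac d\epsilon\right)\text{ labels in Setting 1},\qquad\Omega\!\left(\frac{d\,\xi^{\min\{1,\,2\alpha/(1+\alpha)\}}}{\epsilon^2}\right)\text{ in Setting 2}.$$

The two abstention models can be separated on a common family of instances.

**Corollary 1.** *Take the class $\mathcal G_1$ and $\lambda=\delta=1/4$. For every small $\epsilon$ there is a family of distributions with $\Gamma\ge1/8$, in each of which the two abstention problems have the same Bayes classifier, with the following property. The bounded-rate problem requires $\Omega(\epsilon^{-3/2})$ labels. The fixed-cost problem can be solved with $O(\epsilon^{-1-c})$ labels for every fixed $c>0$.*

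## 5 Computationally Feasible Algorithms

The *oracle* receives finitely many points and a real cost for each point–action pair. It returns, deterministically, a member of $\mathcal G$ with the least total cost.

**Proposition 2.** *Algorithms 1 and 2 can be run, and their outputs evaluated at a point, with $\operatorname{poly}(d/\epsilon)$ oracle calls, classifier evaluations and arithmetic operations.*

The proof is in Appendix E. It also shows that (1) and (3) always have solutions. The output of Algorithm 1 calls the oracle at prediction time, while that of Algorithm 2 does not.

## 6 Discussion

**Gains over passive learning.** Under (SR), active learning with a bounded rate multiplies the leading passive term by $\nu+\delta$. When $\delta$ is a fixed constant, the worst-case gain is therefore at most logarithmic, however small $\nu$ is. Under (MA) with $\alpha\le1$, active learning squares the passive factor $\xi^{\alpha/(1+\alpha)}$ in both abstention models.

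**Why a rate constraint is harder.** Strengthening a vote can remove unnecessary abstentions. With a fixed cost, each one removed is refunded at price $\lambda$. With a rate constraint, the freed budget helps only if it is spent elsewhere. Under misspecification, the best available place to spend it may have a noise level at which no margin condition holds.

**Nonparametric rates.** A $\beta$-Hölder ball on $[0,1]^k$ has a uniform $b$-net with log-cardinality $O(b^{-k/\beta})$. The Chow rules of this net form a class with $d=O(b^{-k/\beta})$ and $\xi=O(b^{1+\alpha})$. For $\alpha\le1$, Theorem 2 in Setting 1 then gives excess risk $\tilde O(n^{-\beta(1+\alpha)/(2\beta+k)})$ from $n$ labels. This recovers the worst-case rate of Shekhar et al. (2019) in that range from an entropy bound alone.

## 7 Conclusions and Future Work

We determined the minimax label complexity of agnostic learning with abstention up to logarithms, attained it with oracle-efficient algorithms, and separated the two abstention models.

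Several refinements remain. Our algorithms take $\nu$, or $(\alpha,C_0,\xi)$, as input. The bounds are minimax over classes, and particular classes can be easier. For ordinary classification under (SR), Hanneke (2025) has no logarithm in the leading term and improves $d/\epsilon$ for classes of finite star number. We do not obtain those improvements here. Finally, the oracle problem is itself hard for many classes.

## Appendix A: Concentration Inequalities

We begin with a standard symmetrization bound, proved here in the form we need.

**Lemma 1.** *Let $\Phi$ be a family of $[0,1]$-valued functions with at most $\Pi$ restrictions to any $2N$ points. Let $\hat P$ be the empirical measure of $N$ draws from $P$, and let $t\in(0,1]$. With probability at least $1-\epsilon^2$, every $\phi\in\Phi$ satisfies*
$$|\hat P\phi-P\phi|\le tP\phi^2+\frac{3\log(3\Pi/\epsilon^2)}{tN}.$$

*Proof.* For $s>0$ and either sign, we claim that
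$$\mathbb E\exp\Big(N\sup_\phi\big[\pm s(\hat P\phi-P\phi)-\tfrac{s^2}2(\hat P\phi^2+P\phi^2)\big]\Big)\le\Pi .$$
By Jensen's inequality we may replace $P$ by the empirical measure of a second sample. Swap corresponding points of the two samples at random, and bound the supremum by a sum over at most $\Pi$ restrictions. Each term has expectation at most one, because $\cosh(s(a-b))\le e^{s^2(a^2+b^2)/2}$ for $a,b\ge0$.

Put $\Lambda=\log(3\Pi/\epsilon^2)$. Markov's inequality, with $s=t/2$ and both signs, gives
$$|\hat P\phi-P\phi|\le\tfrac t4(\hat P\phi^2+P\phi^2)+2\Lambda/(tN).$$
Applied to the functions $\phi^2$ with $s=1$, it gives $\hat P\phi^2\le3P\phi^2+2\Lambda/N$. Combine the two bounds. ∎

We choose $C$ so that $3\log(3\Pi/\epsilon^2)\le L$ whenever $\Pi=(18N)^d$ and $N\le17L/\epsilon^2$.

Consider the estimator (2) with $q\ge r$ and $\kappa=r/q$. Let $h_g(x,y)\in[0,1]$ depend on $g\in\mathcal G$ only through $g(x)$. The function $\phi=Q\kappa h_g$ has mean $r\,\mathbb Eh_g$ and second moment at most $r\,\mathbb E[\kappa h_g]$. So, with probability at least $1-\epsilon^2$,
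$$|\hat{\mathbb E}h_g-\mathbb Eh_g|\le t\,\mathbb E[\kappa h_g]+\frac{L}{trT}\qquad\text{for all }g\in\mathcal G.\tag{4}$$

**Lemma 2.** *If $|U|$ is a sufficiently large polynomial in $d/\epsilon$, the following event $\mathcal E$ has probability at least $1-\epsilon$. For all $\pi,\pi'\in\operatorname{conv}\mathcal G$,*
$$|\hat A(\pi)-A(\pi)|\le\epsilon,\qquad|P_UD_x(\pi,\pi')-\mathbb ED_X(\pi,\pi')|\le\epsilon,\qquad|\hat V(\pi,\pi')-V(\pi,\pi')|\le\epsilon .$$

*Proof.* The first two quantities are linear in each mixture, so Lemma 1 for single members and for pairs suffices.

The third is linear in $\pi'$, so take $\pi'=g\in\mathcal G$. Its integrand is at most $2/\sqrt\epsilon$ and is $O(\epsilon^{-3/2})$-Lipschitz in $\pi(x)$. Let $\pi^{(n)}$ be the average of $n$ independent draws from $\pi$. Then $\mathbb E\|\pi^{(n)}(x)-\pi(x)\|_2\le n^{-1/2}$ for each $x$. With $n$ a large multiple of $\epsilon^{-5}$, some realization therefore changes both $V(\pi,g)$ and $\hat V(\pi,g)$ by at most $\epsilon/3$.

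The integrands indexed by $(\pi^{(n)},g)$ have at most $(18|U|)^{d(n+1)}$ restrictions to $2|U|$ points. After rescaling, Lemma 1 bounds their deviations by $\epsilon/3$ for polynomial $|U|$. ∎

On $\mathcal E$ we have $g^*\in\mathcal C$. In Settings 2 and 3, every member of $\mathcal C$ then has abstention rate at most $\delta+2\epsilon$. The repair step brings this down to at most $\delta$ and adds at most $2\epsilon$ to the risk. Events of probability $O(\epsilon)$ add only $O(\epsilon)$ to the expected risk.

## Appendix B: Proof of Theorem 1

**The rough classifier.** Lemma 1 with $t=1/2$ gives $|\hat R(g)-R(g)|\le R(g)/2+2\epsilon$ for all $g$, except with probability $\epsilon^2$. Condition on $U$ and the first sample, and assume that this event and $\mathcal E$ hold.

Then $\hat R(g^*)\le3.5\nu$ and $\hat A(g^*)\le\rho$, so the minimum in Step 1 is at most $4.5$. It follows that
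$$R(f)\le13\nu,\qquad A(f)\le5.5\rho .$$
Wherever two classifiers differ, one of them errs or abstains. Hence $P_X(f\ne g^*)\le19.5\rho$, and so $g^*\in\mathcal B$. Also, every $\pi\in\mathcal B$ satisfies $\mathbb ED_X(\pi,f)\le22\rho$.

**Lemma 3.** *With expectations taken over $S$, $Z$ and a fresh pair $(X,Y)$,*
$$\mathbb E\,q(X)\le51\rho+2r,\qquad\mathbb E[\kappa(X)\,u_{g^*}(X,Y)]\le43\epsilon .$$

*Proof.* Let $W=S\cup Z\cup\{X\}$. The point $X$ is exchangeable with the decoys, and $\pi_W$ does not depend on their order. Therefore
$$\mathbb ED_X(\pi_W,f)\le\mathbb E\sup_{\pi\in\mathcal B}\frac1{M+1}\sum_{x\in Z\cup\{X\}}D_x(\pi,f)\le44\rho+\frac L{M+1}+\epsilon^2\le45\rho+r .$$
The second inequality is Lemma 1 with $t=1$, averaged over $g\sim\pi$. Adding $r+A(f)$ proves the first claim.

For the second claim, append $(X,Y)$ to the second labelled sample. Let $S'$ be the multiset of inputs on which $f$ errs among these $N+1$ exchangeable pairs. When $u_{g^*}(X,Y)=1$ we have $W=S'\cup Z$. We also have $1/q(X)\le1+1/(r+D_X(\pi_W,f))$. Exchangeability and (1), applied to $g^*\in\mathcal B$, give
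$$\mathbb E\frac{u_{g^*}}q\le R(f)+\frac1{N+1}\,\mathbb E\sum_{x\in S'}\frac{D_x(g^*,f)}{r+D_x(\pi_{S'\cup Z},f)}\le R(f)+\frac{2(\mathbb E|S'|+M)}{N+1}.$$
Since $\mathbb E|S'|=(N+1)R(f)$ and $M\le2\nu N$, this is at most $3R(f)+4\nu\le43\nu$. Multiply by $r$. ∎

**The risk.** Now condition also on $S$ and $Z$, so that $q$ is a fixed function. For $g\in\mathcal G$, let $\tilde g$ be the classifier that Step 6 produces from $g$, before repair. Checking the three cases $f=\Delta$, $f=y$ and $f=1-y$ gives $A(\tilde g)=A(g)$ and
$$R(g)-R(f)=\mathbb E[w_g+v_g-u_g],\qquad R(\tilde g)-R(f)\le\mathbb E[w_g+(1-\kappa/2)(v_g-u_g)].$$

Apply (4) with $t=1/4$ to the three families appearing in $F$. Each member $h$ satisfies
$$\mathbb E[(1-\kappa/4)h]-\epsilon\le\hat{\mathbb E}h\le\mathbb E[(1+\kappa/4)h]+\epsilon .$$
Note that $\kappa=r$ wherever $w_g\ne0$. The inequalities
$$(1+\tfrac r3)(1-\tfrac r4)\ge1,\qquad(1-\tfrac\kappa4)^2\ge1-\tfrac\kappa2,\qquad(1+\tfrac\kappa4)(1-\tfrac{3\kappa}4)\le1-\tfrac\kappa2$$
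show that
$$R(\tilde g)-R(f)\le F(g)+4\epsilon\tag{5}$$
for every $g$, and hence for every mixture. Similarly, the inequalities
$$(1+\tfrac r3)(1+\tfrac r4)\le1+r,\qquad(1+\tfrac\kappa4)(1-\tfrac\kappa4)\le1,\qquad(1-\tfrac\kappa4)(1-\tfrac{3\kappa}4)\ge1-\kappa,$$
together with $r\,\mathbb Ew_{g^*}\le r\nu=\epsilon$, show that
$$F(g^*)\le R(g^*)-R(f)+\mathbb E[\kappa u_{g^*}]+5\epsilon .\tag{6}$$

Since $g^*\in\mathcal C$, the choice of $\hat\pi$ and (5)–(6) bound the excess risk by $\mathbb E[\kappa u_{g^*}]+O(\epsilon)$. In Setting 1 this also uses $|\hat A-A|\le\epsilon$. By Lemma 3, the expectation of this bound is $O(\epsilon)$.

**The labels.** The expected number is at most $2N+T(51\rho+2r+2\epsilon)$, where the last term covers the failure of the events conditioned on. This is $O(L\nu\rho/\epsilon^2+L/\epsilon)$. In Setting 1 we have $\rho\le2\nu/\lambda$. ∎

## Appendix C: Analysis of Algorithm 2

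### C.1 Proof of Proposition 1

Work on $\mathcal E$. Both $z$ and $\hat z$ lie in $[\sqrt\epsilon,1]$, and they differ by at most $\epsilon$, so they are within a factor of two. Each round therefore requests at most $T\epsilon(1+2K)$ labels in expectation. The failure of $\mathcal E$ adds at most $\epsilon T$ per round. There are at most $\log_2(1/\epsilon)$ sampling rounds, which proves the label bound.

Let $e(\pi)\ge0$ be the risk of $\pi\in\mathcal C$ minus the infimum of the risk over $\mathcal C$. We show by induction that, for each round reached, there is a constant $c_j$ with
$$|F_j(\pi)-e(\pi)-c_j|\le\tfrac12e(\pi)+2^{-j}\qquad\text{for all }\pi\in\mathcal C.\tag{7}$$
For $j=0$, take $c_0=0$.

Suppose (7) holds and round $j$ does not stop. For $g\in\mathcal G$, the function $\ell(g(x),y)-\ell(\pi_j(x),y)$ has absolute value at most $D_x(\pi_j,g)$. Apply (4) to its positive and negative parts, with $r=\epsilon$ and $t=1/8$. Here $\kappa\le\epsilon+\hat z_j/(Ks_{\pi_j})$. Averaging over $g\sim\pi$ and using $V\le\hat V+\epsilon$ gives
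$$|F_{j+1}(\pi)-e(\pi)+e(\pi_j)|\le\frac{\hat z_j\hat V(\pi_j,\pi)}{8K}+\frac{5\epsilon}4 .$$

By (7), $F_j(\pi)-F_j(\pi_j)\le\frac32e(\pi)+2\cdot2^{-j}$. Because the round did not stop, $\hat z_j^2/K\le2^{-j}$ and $8\epsilon\le2^{-j}$. Hence (3) gives
$$\frac{\hat z_j\hat V(\pi_j,\pi)}K\le\tfrac34e(\pi)+2\cdot2^{-j}+\tfrac\epsilon2 .$$
The error of $F_{j+1}$ is thus at most $\frac12e(\pi)+2^{-j-2}+2\epsilon\le\frac12e(\pi)+2^{-j-1}$. This proves (7) with $c_{j+1}=-e(\pi_j)$. The total failure probability is $O(\epsilon)$.

In the stopping round, (3) and $\hat V\ge0$ give $F_j(\hat\pi)\le\inf_{\mathcal C}F_j+2\hat z_j^2/K+\epsilon$. By (7) and the stopping rule,
$$\tfrac12e(\hat\pi)\le2\cdot2^{-j}+2\hat z_j^2/K+\epsilon\le4\hat z_j^2/K+17\epsilon .$$
Finally, $D_x(\hat\pi,\hat\pi)\le2m(x)$, so $\hat z_j^2\le4z(\hat\pi)^2\le8\epsilon+16(\mathbb E\sqrt m)^2$. Since $g^*\in\mathcal C$ and $K\ge1$, the proposition follows. ∎

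### C.2 Proof of Theorem 2

Work on the event of Proposition 1, which includes $\mathcal E$. Let $e$ now denote the risk of $\hat\pi$ minus $\mathrm{OPT}$.

For an action or a distribution $p$ over actions, let $\operatorname{reg}(p,x)$ be its conditional $R_\lambda$-cost at $x$ minus that of $g_\lambda(x)$. Put
$$\mathrm{Reg}=\mathbb E\operatorname{reg}(\hat\pi(X),X)=R_\lambda(\hat\pi)-R_\lambda(g_\lambda).$$
The vector $\hat\pi(x)$ puts mass at least $m(x)$ on actions other than $g_\lambda(x)$. Hence $\mathbb E[m\Gamma]\le\mathrm{Reg}$.

Define
$$b=\xi^{1/(1+\alpha)},\qquad\Gamma_b=\max\{\Gamma,b\},\qquad H=1+C_0\int_b^1t^{\alpha-2}\,dt .$$
Since $1/\Gamma_b=1+\int_{\Gamma_b}^1t^{-2}dt$, assumption (MA) gives $\mathbb E[1/\Gamma_b]\le H$. It also gives $\mathbb E[\Gamma_b-\Gamma]\le C_0b^{1+\alpha}=C_0\xi$. By Cauchy–Schwarz,
$$(\mathbb E\sqrt m)^2\le H\,\mathbb E[m\Gamma_b],\qquad\mathbb E[m\Gamma_b]\le\mathrm{Reg}+C_0\xi .\tag{8}$$
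The quantity $H$ is $O(\xi^{(\alpha-1)/(\alpha+1)})$ for $\alpha<1$, is $O(\log(2/\xi))$ for $\alpha=1$, and is $O(1)$ for $\alpha>1$.

**Settings 2 and 3.** Take $K=256H\xi/\epsilon$. Since $A(\hat\pi)\le A(g_\lambda)+2\epsilon$ and $\lambda\le1/2$, we have $\mathrm{Reg}\le e+\xi+\epsilon\le e+2\xi$. Proposition 1 and (8) give
$$e\le\frac\epsilon{2\xi}\big(e+(2+C_0)\xi\big)+100\epsilon .$$
As $\epsilon\le\xi$, it follows that $e\le O(\epsilon)$. The number of labels is $\tilde O(dH\xi/\epsilon^2)$, which is the stated bound.

**Setting 1.** Put $C_1=202+2C_0$ and $m_0=\epsilon/\xi$, and take
$$K=256\Big(H+\frac{C_1\xi}{m_0b^2}\Big).$$
Here $\mathrm{Reg}\le e+\xi$. Proposition 1 and (8) first give $e\le\frac12(e+(1+C_0)\xi)+100\epsilon$. Therefore $\mathrm{Reg}+C_0\xi\le C_1\xi$, and (8) yields $\mathbb Em\le C_1\xi/b$.

We now refine (8) by splitting at $m_0$. Cauchy–Schwarz gives
$$\big(\mathbb E[\sqrt m\,\mathbb 1\{m\le m_0\}]\big)^2\le H\,\mathbb E[\bar m\Gamma_b]$$
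and
$$\big(\mathbb E[\sqrt m\,\mathbb 1\{m>m_0\}]\big)^2\le\mathbb Em\cdot P_X(m>m_0)\le\frac{C_1\xi}b\cdot\frac{\mathbb E[\bar m\Gamma_b]}{m_0b}.$$
Thus $(\mathbb E\sqrt m)^2\le(K/128)\,\mathbb E[\bar m\Gamma_b]$. Since $\bar m\le m_0$, Proposition 1 gives
$$e\le\mathbb E[\bar m\Gamma]+(C_0+100)\epsilon .\tag{9}$$

It remains to show that Step 4 cancels the first term. Fix $x$, and write $p=\hat\pi(x)$ and $a=a(x)$, dropping $x$ from the notation. We have
$$\operatorname{reg}(p)-\operatorname{reg}(a)=\sum_{a'\ne a}p_{a'}\big(\operatorname{reg}(a')-\operatorname{reg}(a)\big)\ \ge\ m\big(\Gamma-2\operatorname{reg}(a)\big).$$
Indeed, if $a=g_\lambda(x)$, every difference in the sum is at least $\Gamma$. Otherwise $\operatorname{reg}(a)\ge\Gamma$, and every difference is at least $-\operatorname{reg}(a)\ge\Gamma-2\operatorname{reg}(a)$.

Also $p_a\ge1/3$, so $\operatorname{reg}(a)\le3\operatorname{reg}(p)$. The regret of the output at $x$ is therefore
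$$\operatorname{reg}(p)-\frac{\bar m}m\big(\operatorname{reg}(p)-\operatorname{reg}(a)\big)\le\operatorname{reg}(p)-\bar m\Gamma+6m_0\operatorname{reg}(p).$$
Take expectations and use (9). The excess risk of the output is at most
$$e-\mathbb E[\bar m\Gamma]+6m_0C_1\xi\le(C_0+100+6C_1)\epsilon .$$

The number of labels is $\tilde O(dH/\epsilon+d\,\xi^{2\alpha/(1+\alpha)}/\epsilon^2)$. For $\alpha\ge1$, the first term is $\tilde O(d/\epsilon)$. For $\alpha<1$, it is dominated by the second because $\epsilon\le\xi$. ∎

## Appendix D: Proof of the Lower Bounds

### D.1 The construction

The domain consists of two points $x_0,x_\Delta$ and disjoint countably infinite *cells* $(i,k)$, for $i\in[d]$ and $k\in\mathbb N$. The cells with the same $i$ form a *group*.

For $\sigma\in\mathbb N^d$ and $s\in\{1,\Delta\}$, the classifier $g_{\sigma,s}$ takes action $s$ on the *special* cells $(i,\sigma_i)$, abstains at $x_\Delta$, and predicts $0$ elsewhere. Let $\mathcal G_d$ consist of these classifiers. Two points in one cell always receive the same action. Two points in different cells of one group never both receive nonzero actions. So the Natarajan dimension is at most $d$.

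The distributions have parameters $J\ge2$, $\omega$, $\theta$, $\tau$ and a finite vector $\zeta$ whose entries sum to zero.

- Each cell $(i,k)$ with $k\le J$ has mass $\omega/d$. This mass is spread uniformly over $M$ *clusters*, each having one point for each entry of $\zeta$.
- Within each cluster, the entries of $\zeta$ are assigned to the points by an independent uniform permutation. Write $\zeta(x)$ for the entry at $x$.
- The vector $\sigma$ is uniform on $[J]^d$. On cell $(i,k)$, we set $\eta(x)=\theta+\tau\mathbb 1\{k=\sigma_i\}+\zeta(x)$.
- The remaining mass lies on $x_0$ and $x_\Delta$, where $\eta(x_0)=0$ and $\eta(x_\Delta)=1/2$.

Choose a price $\lambda'\le1/2$, equal to $\lambda$ in Setting 1. At *level* $t$, the actions $0,1,\Delta$ cost $t,\ 1-t,\ \lambda'$. Let $s$ be a cheapest action at level $\theta+\tau$. In Setting 1, give $x_\Delta$ no mass. In Setting 2, choose its mass so that $A(g_{\sigma,s})=\delta$.

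**Lemma 4.** *Suppose that, for some $\gamma$ with $\omega\gamma\ge8\epsilon$:*

- *at level $\theta+\tau$, action $0$ costs at least $\gamma$ more than $s$;*
- *at level $\theta$, each nonzero action costs at least $\gamma/(J-1)$ more than $0$.*

*Suppose also that $\eta(1-\eta)\ge v$ on special cells. Put $n=dJv/(256\tau^2)$ and $M=\lceil n/\epsilon\rceil$. Then no $\epsilon$-learner uses at most $n$ expected labels on all these distributions.*

*Proof.* Suppose that one does, and average over $\sigma$ and the permutations. Let $\bar R$ be the risk $R_{\lambda'}$ computed with $\eta-\zeta$ in place of $\eta$. Given $\sigma$ and the learner's transcript, the permutations of unqueried clusters remain uniform. The queried clusters have expected mass at most $n/M\le\epsilon$. Since risk is affine in $\eta$,
$$\mathbb ER_{\lambda'}(\hat g)\ge\mathbb E\bar R(\hat g)-\epsilon,\qquad R_{\lambda'}(g_{\sigma,s})=\bar R(g_{\sigma,s}).$$

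Let $u_{ik}$ be the average of $1-\hat g_0$ over cell $(i,k)$. The classifier $g_{\sigma,s}$ minimizes $\bar R$ pointwise, and the cost assumptions give
$$\bar R(\hat g)-\bar R(g_{\sigma,s})\ge\frac{\omega\gamma}d\sum_iB_i,\qquad B_i=1-u_{i\sigma_i}+\frac1{J-1}\sum_{k\ne\sigma_i}u_{ik}\in[0,2].$$

To bound $\mathbb EB_i$, halt the learner, with an arbitrary output, just before its requests in group $i$ exceed $8n/d$. By Markov's inequality, this happens with probability at most $1/8$ on average over $i$. It therefore changes the average of the $\mathbb EB_i$ by at most $1/4$.

Fix $i$, the permutations, and the other coordinates of $\sigma$. Let $P_k$ be the law of the halted learner's transcript when $\sigma_i=k$. Let $P_0$ be its law when group $i$ has no special cell. If $N_{ik}$ counts the requests in cell $(i,k)$, the chain rule gives
$$\mathrm{KL}(P_0\|P_k)\le\mathbb E_0[N_{ik}]\,\tau^2/v .$$
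By the inequalities of Pinsker and Jensen,
$$\frac1J\sum_k\mathrm{TV}(P_0,P_k)\le\sqrt{\frac{4n\tau^2}{dJv}}=\frac18 .$$
For the halted learner, the mean of $B_i$ over $\sigma_i$ is therefore
$$\frac1{J(J-1)}\sum_{k\ne k'}\big(\mathbb E_k[1-u_{ik}]+\mathbb E_{k'}[u_{ik}]\big)\ge1-\frac2J\sum_k\mathrm{TV}(P_0,P_k)\ge\frac34 .$$

For the original learner, the average of the $\mathbb EB_i$ is thus at least $1/2$. Hence
$$\mathbb E[R_{\lambda'}(\hat g)-R_{\lambda'}(g_{\sigma,s})]\ge4\epsilon-\epsilon=3\epsilon .$$
This is a contradiction in Setting 1. In Setting 2 we have $\mathbb EA(\hat g)\le\delta+\epsilon$ and $A(g_{\sigma,s})=\delta$. So $\mathbb E[R(\hat g)-R(g_{\sigma,s})]>2\epsilon$, which is again a contradiction. ∎

### D.2 Proof of Theorem 3 and Corollary 1

In Cases 1–5, take $\tau=16\epsilon/\omega$, $\lambda'=\theta+\tau/2$ and $\gamma=\tau/2$. The cost conditions of Lemma 4 then hold whenever $\lambda'\le1/2$, and the lemma gives the bound $\Omega(dJv\omega^2/\epsilon^2)$. Unless stated otherwise, $J=2$ and $\zeta=0$.

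**Case 1: (SR), Setting 1.** Take $\omega=\nu/(2\lambda)$ and $\theta=\lambda-\tau/2$. Then $\tau\le\lambda/2$, we may take $v=3\lambda/8$, and $\mathrm{OPT}\le2\omega\lambda=\nu$. The bound is $\Omega(d\nu^2/(\lambda\epsilon^2))$.

**Case 2: (SR), Setting 2.** Take $\omega=\nu$ and $\theta=(1-\tau)/2$. Then $\tau\le1/4$, $s=1$, $v=\Omega(1)$ and $\mathrm{OPT}\le\nu$. The bound is $\Omega(d\nu^2/\epsilon^2)$. This also covers the term $d\nu\delta/\epsilon^2$ when $\delta<4\nu$.

**Case 3: (SR), Setting 2, $\delta\ge4\nu$.** Take $\omega=\delta$ and $\theta=\nu/\delta$. Then $\theta+\tau\le5/16$, $s=\Delta$, we may take $v=\theta/2$, and $\mathrm{OPT}\le\omega\theta=\nu$. The bound is $\Omega(d\nu\delta/\epsilon^2)$.

**Case 4: (MA), both settings.** Take $b=\xi^{1/(1+\alpha)}$, $\omega=b^\alpha$ and $\theta=1/4-\tau/2$, so that $\tau/2=8\epsilon b/\xi$. Use $\zeta=(b/2,-b/2)$ if $\xi\ge32\epsilon$, and $\zeta=0$ otherwise.

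For small $\xi$, we have $\omega\le1/4$ and $\eta\in[1/8,3/8]$ on the cells, so $s=\Delta$ and $v=\Omega(1)$. In both subcases $\Gamma\ge b/4$ on the cells, and $\Gamma=1/4$ elsewhere. Hence $P_X(\Gamma\le t)\le2(4t)^\alpha$.

Exactly half of the cell mass has $\eta>1/4$, so $A(g_\lambda)=A(g_{\sigma,s})$. The risks of these two classifiers differ by at most $\omega b/2\le\xi$. Thus (MA) and (AP) hold, and the bound is $\Omega(d\,\xi^{2\alpha/(1+\alpha)}/\epsilon^2)$.

**Case 5: (MA), Setting 2, $\xi\ge512\epsilon$.** Take $J=\lceil1/(2\xi)\rceil$, $\omega=1/(2J)\in[\xi/2,\xi]$ and $\theta=\frac1{16}+\frac3{8J}$. Each cluster has $J$ points, one of which is *marked*. Let $\zeta(x)=\frac38(\mathbb 1\{x\text{ marked}\}-1/J)$.

Since $\tau\le1/16$, unmarked cell points have $\eta\in[1/16,1/8]$, and marked points have $\eta\in[7/16,1/2]$. Hence $\Gamma\ge1/8$ and $v=\Omega(1)$. Also $\theta+\tau<1/2$, so $s=\Delta$.

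The marked points have total mass $\omega$, so $A(g_\lambda)=A(g_{\sigma,s})=\delta$. These two classifiers differ on mass at most $2\omega$, at conditional cost at most $1/4$. Thus (MA) and (AP) hold, and the bound is $\Omega(dJ\omega^2/\epsilon^2)=\Omega(d\xi/\epsilon^2)$.

**Case 6: the term $d/\epsilon$.** Take $\theta=0$, $\tau=7/8$, $\omega=16\epsilon$, $J=\lfloor1/(32\epsilon)\rfloor$ and $\gamma=1/2$. Use $\lambda'=\lambda$ in Setting 1 and $\lambda'=1/4$ in Setting 2.

In both parts of the theorem we may assume $\epsilon\le1/256$ and $\lambda'\ge64\epsilon$. So $\gamma/(J-1)\le32\epsilon\le\lambda'$, and the cost conditions hold, with $v=7/64$. The classifier $g_{\sigma,s}$ has risk at most $2\epsilon$, which gives (SR) in part (a). When $\lambda=1/4$, it equals $g_\lambda$ and $\Gamma\ge1/8$, which gives (MA) and (AP) in part (b). The bound is $\Omega(d/\epsilon)$. This also covers the term $d\xi/\epsilon^2$ when $\xi<512\epsilon$.

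Cases 1–3 and 6 prove part (a). Cases 4–6 prove part (b). ∎

For Corollary 1, use Case 5 with $d=1$ and $\xi=\sqrt\epsilon$. The bounded-rate lower bound is $\Omega(\epsilon^{-3/2})$. In Setting 1 with $\lambda=1/4$, the same distributions satisfy (AP), and they satisfy (MA) for every $\alpha$ with $C_0=8^\alpha$. Theorem 2 then uses $\tilde O(\epsilon^{-1-1/(1+\alpha)})$ labels. Choose $\alpha$ with $1/(1+\alpha)<c$. ∎

## Appendix E: Proof of Proposition 2

**Linear optimization.** Each of $\mathcal B$ and $\mathcal C$ is $\operatorname{conv}\mathcal G$ with at most one constraint, on a frequency measured on $U$. To minimize a linear cost over such a set, map each $g$ to the planar point (frequency, cost). An optimum lies on the lower convex hull of these points. The first coordinate takes at most $|U|+1$ values.

Start from a leftmost and a rightmost point, and maintain the lower hull of the points found so far. For each edge, ask the oracle for the point furthest below its line. Each call either certifies that edge or finds a new point of the true lower hull. Polynomially many calls therefore give the hull, and hence an optimal mixture of at most two classifiers. If all frequencies coincide, one further call suffices.

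**Condition (1).** Sort $W$ lexicographically, and start from $\pi_W=f\in\mathcal B$. Linear optimization finds a violator $\pi$ of (1) if there is one. In that case replace $\pi_W$ by $(1-s)\pi_W+s\pi$, where $s=r^2/2$.

This multiplies $r+D_x(\pi_W,f)$ by $1+t_x$, where $t_x\ge-1/2$, $|t_x|\le s/r$ and $\sum_{x\in W}t_x\ge s|W|$. Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, the potential $\sum_{x\in W}\log(r+D_x(\pi_W,f))$ increases by at least $|W|r^2/4$. Its range has length at most $|W|\log(1+1/r)$. So there are at most $4r^{-2}\log(1+1/r)$ updates, and $r\ge\epsilon$.

**Condition (3).** Put $\Psi(\pi)=F_j(\pi)-\hat z(\pi)^2/K$. The derivative of $\hat z$ at $\pi$ along the segment toward $\pi'$ is $\hat V(\pi,\pi')-\hat z(\pi)$. So (3) says exactly that every such derivative of $\Psi$ at $\pi_j$ is at least $-\epsilon$. Linear optimization finds a violating direction if there is one.

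Along any segment in $\mathcal C$, we have $\hat z\le1$, $|\hat z'|\le\epsilon^{-1/2}$ and $|\hat z''|\le3\epsilon^{-3/2}$. Hence $|\Psi''|\le8\epsilon^{-2}$. A step of size $\epsilon^3/8$ in a violating direction lowers $\Psi$ by at least $\epsilon^4/16$. Since $q\ge\epsilon$, we have $|\Psi|\le1/\epsilon+1$. So $O(\epsilon^{-5})$ steps suffice.

All samples and mixtures have polynomial size. The remaining steps of both algorithms are linear optimizations or direct evaluations. ∎
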